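\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\lmin}{\lambda_{\min}}

\begin{document}

\title{Sharp Legendre and Jacobi Conditions for the Higher-Order\\
Calculus of Variations on Arbitrary Time Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We strengthen the Euler--Lagrange theorem of Ferreira and Torres, for problems with shifted delta derivatives of order $r\ge2$, to second-order necessary and sufficient conditions that hold on every compact time scale. The Lagrangian is of class $C^2$ in the dependent variables, and its Hessian along the candidate has one-sided limits. The correct Legendre condition depends on the time scale, and for $r=2$ we compute it exactly in terms of a local Hardy constant. For every $r$, Jacobi's sufficiency theorem holds with the classical Legendre condition if and only if this constant vanishes everywhere. We give a criterion of Muckenhoupt type for its vanishing.
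\end{abstract}

\section{Introduction}

The calculus of variations on time scales goes back to Bohner \cite{B04} and to Hilscher and Zeidan \cite{HZ04}, who studied the functional $\int_a^bL(t,y^\sigma,y^\Delta)\Delta t$. In that first-order theory the Euler--Lagrange equation is accompanied by conditions of Legendre and Jacobi type \cite{B04,HZ07}. Ferreira and Torres \cite{FT} passed to the problem
\begin{equation}\tag{P}
\begin{gathered}
\mathcal L[y]=\int_a^{\beta}L\bigl(t,y^{\sigma^r},y^{\sigma^{r-1}\Delta},\dots,y^{\Delta^r}\bigr)\Delta t\longrightarrow\min,
\qquad \beta=\rho^{r-1}(b),\\
y^{\Delta^j}(a)=y_a^j,\qquad y^{\Delta^j}(\beta)=y_b^j,\qquad 0\le j\le r-1,
\end{gathered}
\end{equation}
with $y(t)\in\R^n$. They proved a first-order necessary condition when $\sigma$ is affine, and Martins and Torres \cite{MT} obtained the nabla version. Ferreira, Malinowska and Torres \cite{FMT} allowed arbitrary time scales for Lagrangians that depend on the unshifted derivatives $y,y^\Delta,\dots,y^{\Delta^r}$. Their problem is an optimal control problem with bounded coefficients, and for such problems second-order conditions are available \cite{HZ09,HZ18}.

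Problem (P) on a general time scale is not of that kind. At a right-scattered point one has $y^{\sigma\Delta}=(\mu^\sigma/\mu)\,y^{\Delta\sigma}$, and the factor $\mu^\sigma/\mu$ may be unbounded. The shifted derivatives may then fail to be of lower order than $y^{\Delta^r}$. We show that this changes the optimality conditions themselves. Let $r\ge2$, let $L(t,u_0,\dots,u_r)$ be of class $C^2$ in $u$, uniformly in $t$, and let its Hessian along the candidate have one-sided limits. On an arbitrary compact time scale we prove the following.

\begin{enumerate}
\item A weak local minimizer is stationary and satisfies a Legendre condition and a Jacobi condition. The strict forms of these conditions characterize minimality with quadratic growth (Theorem~\ref{t:main}). The Legendre condition depends on the time scale. It ranges from the classical inequality $L_{u_ru_r}\ge0$ to nonnegativity of the whole Hessian in $(u_1,\dots,u_r)$, and both extremes occur.
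\item For $r=2$, on each side of a dense point where nonzero variations can concentrate, the Legendre condition is
\begin{equation}\label{e:intro}
\begin{pmatrix}L_{u_1u_1}+\gamma^{-1}L_{u_2u_2}&L_{u_1u_2}\\ L_{u_2u_1}&L_{u_2u_2}\end{pmatrix}\ge0
\end{equation}
if $\gamma>0$, and $L_{u_2u_2}\ge0$ if $\gamma=0$. Here $\gamma\in[0,\infty]$ is a local Hardy constant of the time scale. It is comparable to an explicit expression in the lengths of the gaps, and it can take every value (Theorem~\ref{t:two}).
\item For every $r$, the corresponding constant $\gamma$ is comparable to a quantity of Muckenhoupt type (Theorem~\ref{t:crit}). The classical sufficiency theorem of Jacobi holds for all Lagrangians if and only if $\gamma$ vanishes everywhere (Theorem~\ref{t:class}). For $r\ge3$ it can fail even when $\mu^\sigma/\mu$ is bounded above and below.
\end{enumerate}

On a general time scale we keep the first-order condition in its weak form, the vanishing of the first variation. When $\sigma$ is affine it is the equation of \cite{FT}, and $\gamma=0$ (Corollary~\ref{c:H}). The Hilbert space arguments in Theorem~\ref{t:main} follow Hestenes' theory of Legendre forms \cite{He}. We also use Muckenhoupt's form of Hardy's inequality \cite{Mu} and a device of Culiuc and Treil \cite{CT}.

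Section~\ref{s:2} sets up the function spaces and proves four lemmas. Section~\ref{s:3} contains the theorems and the examples.

\section{Definitions and Auxiliary Results on Time Scales}\label{s:2}

We use the notation $\sigma$, $\rho$, $\mu$, $\T^{k}$ of \cite{BP} and put $\nu(t)=t-\rho(t)$. A point is \emph{isolated} if it is both left-scattered and right-scattered. Throughout, $r\ge2$ and $\T$ is a compact time scale with at least $2r+1$ points, $a=\min\T$ and $b=\max\T$. The letter $C$ denotes unimportant constants, and $|\cdot|$ is the Euclidean norm, also for matrices.

Let $m$ be the Lebesgue delta measure \cite{Gu}, that is, Lebesgue measure on $\T$ plus a mass $\mu(t)$ at each right-scattered point $t$. The integral $\int_s^t$ is taken over $[s,t)$. We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the norms of $L^2$ and $L^\infty$ on $[a,\beta)$. A Lipschitz function has a bounded delta derivative almost everywhere and is an indefinite integral of it, as one sees by extending it affinely across the gaps of $\T$.

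The Taylor monomials are $h_0=1$ and $h_{j+1}(x,s)=\int_s^xh_j(\tau,s)\Delta\tau$. If $y,\dots,y^{\Delta^{r-1}}$ are Lipschitz and vanish at $t$, then Fubini's theorem gives
\begin{equation}\label{e:taylor}
y^{\Delta^j}(x)=\int_t^xh_{r-1-j}(x,\sigma(s))\,y^{\Delta^r}(s)\Delta s,\qquad 0\le j<r .
\end{equation}

The hypothesis of \cite{FT} is
\begin{description}
\item[(H)] $\sigma(t)=a_1t+a_0$ at all points $t<b$ of $\T$, with $a_1>0$.
\end{description}
Their theorem concerns the class $C^{2r}$ of functions with $2r$ continuous delta derivatives. It states that under (H), for a sufficiently smooth $L$, a weak local minimizer in this class satisfies
\begin{equation}\label{e:EL}
\sum_{i=0}^r(-1)^ia_1^{-i(i-1)/2}L_{u_i}^{\Delta^i}=0\qquad\text{on }[a,\rho^{2r}(b)]\cap\T .
\end{equation}

Let $\Y$ be the space of functions $y:\T\to\R^n$ such that $y^{\sigma^{r-i}\Delta^j}$ exists on $\T^{k^j}$ and is Lipschitz whenever $0\le j<i\le r$. It contains every $y$ for which all the derivatives in (P) exist and are piecewise rd-continuous. Put
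\[
D_iy=y^{\sigma^{r-i}\Delta^i},\qquad Dy=(D_0y,\dots,D_ry),\qquad D'y=(D_1y,\dots,D_{r-1}y).
\]
The space $\V$ of \emph{variations} consists of the $\eta\in\Y$ with $\eta^{\Delta^j}(a)=\eta^{\Delta^j}(\beta)=0$ for $j<r$. For a real interval $U\subset[a,\beta)$, let $\V(U)$ consist of the variations with $D\eta=0$ almost everywhere outside $U$.

\begin{lemma}\label{l:basic}
\begin{enumerate}
\item[(a)] If $\eta\in\V(U)$ and $j<r$, then $|\eta^{\Delta^j}|\le C\,m(U)^{1/2}\|D_r\eta\|$, with $C$ depending only on $r$ and $b-a$. If $U$ is open, then $\eta^{\Delta^j}$ vanishes outside $U$.
\item[(b)] If $y\in\Y$, then $D_iy=y^{\Delta^i}$ at almost every right-dense point.
\item[(c)] If $y\in\Y$ and $c>a$ is left-dense, then $y(\sigma^k(c))=y(c)$ for $k\le r-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The conditions at $\beta$ force $\eta=0$ on $[\beta,b]$. Part (a) now follows by integrating $D_r\eta$ repeatedly, from $a$ or from $\beta$.

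Suppose that a function vanishes on a set $R$ of right-dense points. Its delta derivative, where it exists, vanishes at the non-isolated points of $R$, hence at all but countably many points of $R$. Applying this $i$ times to $y^{\sigma^{r-i}}-y$ gives (b).

For (c), note that $x\le\sigma^k(x)<c$ when $x<c$, and that $y$ and $y^{\sigma^k}$ are continuous at $c$.
\end{proof}

\begin{lemma}\label{l:cut}
Let $\eta\in\V$ and $\tau\in(a,\beta)\cap\T$. If
\begin{equation}\label{e:state}
\eta^{\sigma^{r-i}\Delta^j}(\tau)=0\qquad\text{for }0\le j<i\le r,
\end{equation}
then $\zeta=1_{[a,\tau)}\eta$ belongs to $\V$ and $D\zeta=1_{[a,\tau)}D\eta$. Consequently, for any real numbers $a=x_0<\dots<x_N=\beta$, the sum of the spaces $\V((x_{j-1},x_j))$ has finite codimension in $\V$.
\end{lemma}

\begin{proof}
Let $t<\tau$ and $k\le r$. The point $\sigma^k(t)$ is either less than $\tau$ or one of $\tau,\dots,\sigma^{r-1}(\tau)$, and $\eta$ vanishes at the latter points by \eqref{e:state}. Thus $\zeta^{\sigma^k}=1_{[a,\tau)}\eta^{\sigma^k}$. If $f$ is Lipschitz and $f(\tau)=0$, then $1_{[a,\tau)}f$ is Lipschitz and has derivative $1_{[a,\tau)}f^\Delta$ almost everywhere. This formula holds everywhere if $f$ is delta differentiable and $f^\Delta(\tau)=0$. The first assertion follows by induction on the order of the derivative.

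For the second, impose \eqref{e:state} at the first point of $\T$ in $[x_j,\beta)$, when there is one, for each $0<j<N$. Impose also $D\eta(x_j)=0$ for each right-scattered $x_j<\beta$. These are finitely many linear conditions.
\end{proof}

\begin{definition}
A \emph{side} is a symbol $p=t+$ with $t\in[a,\beta)$ right-dense, or $p=t-$ with $t\in(a,\beta]$ left-dense. For small $\delta>0$ we write $U_\delta=(t,t+\delta)$ or $U_\delta=(t-\delta,t)$, respectively. A point $s$ is \emph{free} if it is interior to $\T$ in $\R$, or if $s,\rho(s),\dots,\rho^{r-2}(s)$ are isolated. A side is \emph{free} if every $U_\delta$ contains a free point.
\end{definition}

The sets $U_\delta$ decrease to the empty set. Hence $m(U_\delta)\to0$, and a bounded sequence in $L^2$ whose terms are supported in $U_{\delta_k}$, $\delta_k\to0$, converges weakly to zero.

Let $\chi_s=1_{(s,b]}$. Suppose that $s$ is free and isolated, and write $s_k=\rho^k(s)$. Then $\chi_s^{\sigma^k}=\chi_{s_k}$ for $k\le r-1$. Induction on $i\ge1$ shows that, for $k+i\le r$, the function $\chi_{s_k}^{\Delta^i}$ is supported in $\{s_k,\dots,s_{k+i-1}\}$, and that at these points
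\begin{equation}\label{e:step}
\chi_{s_k}^{\Delta^i}(s_l)=(-1)^{i-1+k-l}\sum\frac1{\mu(s_{q_1})\cdots\mu(s_{q_i})}.
\end{equation}
The sum is over the sequences $k=q_1\le\dots\le q_i=l$ with increments $0$ or $1$. For $k+i\le r-1$ the support consists of isolated points. Therefore $\chi_s\in\Y$, and $D_i\chi_s=\chi_{s_{r-i}}^{\Delta^i}$ for $i\ge1$.

\begin{lemma}\label{l:free}
Let $n=1$. If $p$ is not free, then $\V(U_\delta)=\{0\}$ for small $\delta$. If $p$ is free, then for all $\delta,\varepsilon>0$ there is a nonzero $\eta\in\V(U_\delta)$ with $\|D'\eta\|\le\varepsilon\|D_r\eta\|$.
\end{lemma}

\begin{proof}
Suppose that $p$ is not free, take $\delta$ small, and let $\eta\in\V(U_\delta)$. If $s\in U_\delta$ is right-scattered, then $c=\rho^l(s)>a$ is left-dense and $s=\sigma^l(c)$ for some $l\le r-2$. Lemma~\ref{l:basic}(c) gives $\eta(\sigma(s))=\eta(c)=\eta(s)$, so $\eta^\Delta(s)=0$. Since $U_\delta\cap\T$ has no interior, the right-scattered points are dense in it. By continuity $\eta^\Delta=0$ on $U_\delta$, and so $\eta=0$ by Lemma~\ref{l:basic}(a).

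Now suppose that $p$ is free. If $U_\delta\cap\T$ contains an interval, a smooth bump function with short support in that interval has the required property. Otherwise there are isolated free points $s$ arbitrarily close to $t$ on the side $p$, and $s_0,\dots,s_{r-1}$ tend to $t$ with $s$. Let $1\le i\le r-1$ and $k=r-i$. From $\mu(s_{k-1})\chi_{s_{k-1}}^\Delta=\chi_{s_k}-\chi_{s_{k-1}}$ we get
\[
\mu(s_{k-1})\,D_{i+1}\chi_s=\chi_{s_k}^{\Delta^i}-\chi_{s_{k-1}}^{\Delta^i}.
\]
By \eqref{e:step} the two functions on the right have opposite signs at each point. Hence
\[
|D_i\chi_s|\le\mu(s_{k-1})|D_{i+1}\chi_s| .
\]
Take two such points $s<s'$ close to $t$, with $s<\rho^{r-1}(s')$, and put $\eta=\chi_s-\chi_{s'}$. Then $\eta\in\V(U_\delta)$. For $i\ge1$ the functions $D_i\chi_s$ and $D_i\chi_{s'}$ have disjoint supports, and the claim follows.
\end{proof}

The last lemma is a Hardy inequality with matrix weights, and we claim no novelty for it; see \cite{Ry,HM} for results of this type. The proof uses the Bellman function with a parameter from \cite{CT}, where the idea is credited to Nazarov.

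\begin{lemma}\label{l:tri}
Let $K=(K_{kl})_{1\le l\le k\le N}$ be a real block lower triangular matrix. If all the corners $K^x=(K_{kl})_{l\le x\le k}$ have rank at most $d$, then the operator norm of $K$ is at most $e\sqrt d\,2^d\max_x|K^x|$.
\end{lemma}

\begin{proof}
Deleting the first block coordinate maps the column space of $K^x$ into that of $K^{x+1}$. Embed these spaces in $\R^d$. Then $K_{kl}=X_k\Phi_{k-1}\cdots\Phi_lY_l$ for some $d\times d$ matrices $\Phi_x$. By continuity we may assume that the $\Phi_x$ are invertible, and after absorbing them that $K_{kl}=X_kY_l$. Normalize $\max_x|K^x|=1$.

Given a vector $(u_l)$, define step functions on $[0,2N]$. Let $Y=Y_l$ and $u=u_l$ on $(2l-2,2l-1)$, let $X=X_k$ on $(2k-1,2k)$, and let these functions vanish elsewhere. Put
\[
F(x)=\int_x^{2N}X^TX,\qquad G(x)=\int_0^xYY^T,\qquad w(x)=\int_0^xYu .
\]
Then $GF$ has nonnegative eigenvalues and trace at most $1$, and $|Ku|=\|Xw\|_{L^2}$. For $\lambda>0$ let $S=(I+\lambda GF)^{-1}$ and $R=FS$. The matrix $R$ is symmetric, and $R'=S^TF'S-\lambda RG'R$. Therefore
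\[
(w^TRw)'=-|XSw|^2-\lambda|Y^TRw|^2+2u^TY^TRw\le-|XSw|^2+\lambda^{-1}|u|^2 .
\]
Since $w(0)=0$ and $R(2N)=0$, integration gives $\|XSw\|_{L^2}\le\lambda^{-1/2}\|u\|_{L^2}$.

The function $P(\lambda)=\det(I+\lambda GF)\,XSw$ is an $L^2$-valued polynomial of degree less than $d$. It satisfies $P(0)=Xw$ and $\|P(\lambda)\|_{L^2}\le e^\lambda\lambda^{-1/2}\|u\|_{L^2}$. The identity $P(0)=\sum_{j=1}^d(-1)^{j-1}\binom djP(j/d)$ completes the proof.
\end{proof}

\section{Main Results}\label{s:3}

We make the following standing assumptions.
\begin{itemize}
\item $L(t,u)$ is Borel in $t$ and of class $C^2$ in $u=(u_0,\dots,u_r)$. For $u$ in a bounded set, $L$, $L_u$ and $L_{uu}$ are bounded, and $L_{uu}$ is uniformly continuous in $u$, uniformly in $t$.
\item The candidate $y_*\in\Y$ satisfies the boundary conditions of (P). The matrix $A(t)=L_{uu}(t,Dy_*(t))$, modified on a null set if necessary, has a limit $A(p)$ at each side $p$.
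\end{itemize}
These hold, for example, if $L$, $L_u$ and $L_{uu}$ are continuous and $Dy_*$ is piecewise rd-continuous.

We call $y_*$ a \emph{weak local minimizer} if $\mathcal L[y_*+\eta]\ge\mathcal L[y_*]$ for all $\eta\in\V$ with $\|D\eta\|_\infty$ small. It has \emph{quadratic growth} if $\mathcal L[y_*+\eta]\ge\mathcal L[y_*]+c\|D\eta\|^2$ for all such $\eta$ and some $c>0$. It is \emph{stationary} if $\int_a^\beta L_u(t,Dy_*)\cdot D\eta\,\Delta t=0$ for all $\eta\in\V$.

Let $\HH$ be the closure of $D\V$ in $L^2$. The second variation is
\[
Q(f,g)=\int_a^\beta f^TA(t)g\,\Delta t,\qquad Q(f)=Q(f,f),\qquad f,g\in\HH .
\]
For real $x$, let $\HH_x$ consist of the $f\in\HH$ that vanish almost everywhere on $\{t>x\}$.

\begin{definition}
A point $\tau\in[a,\beta]\cap\T$ is \emph{conjugate} if there is a nonzero $f\in\HH_\tau$ such that $Q(f)\le0$ and $Q(f,g)=0$ for all $g\in\HH_x$, $x<\tau$. We call $f$ a \emph{conjugate field}.
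\end{definition}

When $\T$ is an interval, a conjugate field comes from a weak solution of the Jacobi equation on $[a,\tau]$ with zeros of order $r$ at both ends. At a right-scattered point, the inequality $Q(f)\le0$ plays the role of the generalized zeros of \cite{B96,HZ07}.

\begin{definition}
Let $p$ be a side and let $A=(A_{ij})_{i,j=0}^r$ be a constant symmetric matrix with $n\times n$ blocks. With $\inf\emptyset=\infty$ and $\sup\emptyset=0$, put
\begin{align*}
\Lambda_p(A)&=\lim_{\delta\to0}\ \inf_{0\ne\eta\in\V(U_\delta)}\frac{\int_a^\beta(D\eta)^TA\,D\eta\,\Delta t}{\|D\eta\|^2},\\
\gamma_p&=\lim_{\delta\to0}\gamma(U_\delta),\qquad\text{where}\quad
\gamma(U)=\sup_{0\ne\eta\in\V(U)}\frac{\|D'\eta\|^2}{\|D_r\eta\|^2}.
\end{align*}
\end{definition}

The function $\Lambda_p$ and the \emph{Hardy constant} $\gamma_p\in[0,\infty]$ are determined by the time scale and do not involve $L$. The constant $\gamma_p$ is also independent of $n$. We write $\widehat A=(A_{ij})_{i,j=1}^r$.

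\begin{lemma}\label{l:bounds}
If $p$ is not free, then $\Lambda_p\equiv\infty$ and $\gamma_p=0$. If $p$ is free, then
\begin{equation}\label{e:bounds}
\lmin(\widehat A)\le\Lambda_p(A)\le\lmin(A_{rr}),
\end{equation}
and the second inequality is an equality when $\gamma_p=0$. If some $U_\delta$ contains no isolated point, then $\gamma_p=0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:basic}(a), $\|D_0\eta\|=o(1)\|D_r\eta\|$ uniformly on $\V(U_\delta)$ as $\delta\to0$. Thus $\Lambda_p(A)$ depends only on $\widehat A$. The lower bound follows, and so does the inequality $\Lambda_p(A)\ge\lmin(A_{rr})$ when $\gamma_p=0$. Lemma~\ref{l:free} gives the first assertion. It also gives the upper bound, if we multiply its variations by an eigenvector of $A_{rr}$.

If $U_\delta$ contains no isolated point, Lemma~\ref{l:basic}(a),(c) shows that $\eta^\sigma=\eta$ for $\eta\in\V(U_\delta)$. Then $D_i\eta=\eta^{\Delta^i}$, and Lemma~\ref{l:basic}(a) gives $\gamma_p=0$.
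\end{proof}

\begin{theorem}\label{t:main}
Under the standing assumptions, the following holds on every compact time scale.
\begin{enumerate}
\item[(i)] If $y_*$ is a weak local minimizer of (P), then it is stationary,
\[
\Lambda_p(A(p))\ge0\quad\text{at every side }p,
\]
and every conjugate field $f$ satisfies $Q(f,g)=0$ for all $g\in\HH$. In particular, $A_{rr}(p)\ge0$ at every free side.
\item[(ii)] The function $y_*$ is a weak local minimizer with quadratic growth if and only if it is stationary, $\Lambda_p(A(p))>0$ at every side $p$, and there is no conjugate point.
\end{enumerate}
\end{theorem}

\begin{proof}
As $\|D\eta\|_\infty\to0$, Taylor's formula gives
\begin{equation}\label{e:exp}
\mathcal L[y_*+\eta]=\mathcal L[y_*]+\int_a^\beta L_u\cdot D\eta\,\Delta t+\tfrac12Q(D\eta)+o(1)\|D\eta\|^2 .
\end{equation}
So a weak local minimizer is stationary, and $Q\ge0$ on $\HH$. Since $A(t)\to A(p)$ along $U_\delta$, we get $\Lambda_p(A(p))\ge0$. A conjugate field has $Q(f)=0$, and then $Q(f,\cdot)=0$ by the Cauchy--Schwarz inequality. With \eqref{e:bounds} this proves (i).

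By \eqref{e:exp}, quadratic growth is equivalent to stationarity together with coercivity of $Q$ on $\HH$. Coercivity clearly implies the other two conditions in (ii). It remains to prove the converse.

Assume that $\Lambda_p(A(p))>0$ for all $p$. For each real $x\in[a,\beta]$ there is $\delta>0$ such that $Q$ is coercive on $D\V(U)$ for $U=(x-\delta,x)\cap(a,\beta)$ and for $U=(x,x+\delta)\cap(a,\beta)$. Indeed, such an interval either corresponds to a side or is disjoint from $\T$ for small $\delta$. By compactness there is a finite partition of $[a,\beta]$ each of whose open pieces lies in one of these intervals. Lemma~\ref{l:cut} now shows that
\begin{equation}\label{e:codim}
Q\text{ is coercive on a closed subspace of finite codimension in }\HH .
\end{equation}
Hence $Q$ is the sum of a coercive form and a form of finite rank. This has the following consequence:
\begin{equation}\label{e:star}
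\|f_k\|=1,\quad f_k\rightharpoonup f,\quad\limsup Q(f_k)\le0
\quad\Longrightarrow\quad f\ne0,\quad Q(f)\le0 .
\end{equation}
In particular, $Q$ is coercive on every closed subspace on which it is positive definite.

Suppose that $Q$ is not positive definite on $\HH=\HH_\beta$. Let $\tau$ be the infimum of the $x$ for which $Q$ is not positive definite on $\HH_x$. Since $\HH_\tau=\bigcap_{x>\tau}\HH_x$, \eqref{e:star} provides a nonzero $g\in\HH_\tau$ with $Q(g)\le0$. We have $\tau\in\T$, for otherwise $\HH_\tau=\HH_x$ for some $x<\tau$. Let $V$ be the closure of $\bigcup_{x<\tau}\HH_x$, so that $Q\ge0$ on $V$.

If $Q(f)=0$ for some nonzero $f\in V$, then $f$ is $Q$-orthogonal to $V$ and is a conjugate field. Otherwise $Q$ is coercive on $V$, so $g\notin V$ and there is $v\in V$ such that $f=g-v$ is $Q$-orthogonal to $V$. Then $f\ne0$ and $Q(f)=Q(g)-Q(v)\le0$. In both cases $\tau$ is conjugate. Thus, if there is no conjugate point, $Q$ is positive definite and therefore coercive.
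\end{proof}

The lower bound in \eqref{e:bounds} is attained for every $r$.

\begin{example}\label{x:joint}
Consider consecutive isolated points $t_{1-r}<\dots<t_{r+1}$ with $\mu(t_0)=\varepsilon$ and all the other gaps between them equal to $h$. Fix $h$ and let $\varepsilon\to0$. Let $0\le j\le r$ and $i\ge1$. By \eqref{e:step}, each term of $D_i\chi_{t_j}(t_l)$ has at most $r-j+l$ factors $1/\varepsilon$ if $l\le0$, and none if $l>0$. Hence the variations
\[
\varphi_j=\varepsilon^{r-j}(\chi_{t_j}-\chi_{t_r}),\qquad 0\le j\le r-1,
\]
satisfy $D\varphi_j=O(\varepsilon)$ away from $t_0$, and $D_0\varphi_j=O(\varepsilon)$ everywhere. At $t_0$, the number $D_i\varphi_j$ is $0$ for $1\le i<r-j$, is $\pm1$ for $i=r-j$, and is $O(1)$ for $i>r-j$.

Given a unit vector $\xi\in(\R^n)^r$, we can therefore combine the $\varphi_j$ with bounded vector coefficients into a variation $\eta$ with $(D_1\eta,\dots,D_r\eta)(t_0)=\xi$. For this variation,
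\[
\int_a^\beta(D\eta)^TA\,D\eta\,\Delta t=\varepsilon\,\xi^T\widehat A\xi+O(\varepsilon^2),\qquad\|D\eta\|^2=\varepsilon+O(\varepsilon^2).
\]
Let $\T$ consist of $0$ and a sequence of such blocks decreasing to $0$, with $\varepsilon_k$ sufficiently small in terms of $h_k$. Then $\Lambda_{0+}(A)=\lmin(\widehat A)$ for every $A$. On this time scale the whole Hessian of $L$ in $(u_1,\dots,u_r)$ must be nonnegative at $0+$ along a minimizer.
\end{example}

We now compute $\Lambda_p$ for $r=2$. Let $Z$ be the set of limits of sequences of right-scattered points $s_k>a$ with $\nu(s_k)/\mu(s_k)\to0$. Constant sequences are allowed, and $Z$ is closed. For a side $p=t\pm$ put
\[
\omega(I)=\sum_{s\in I\text{ isolated}}\frac{\mu(s)^2}{\nu(s)},\qquad
B_p=\lim_{\delta\to0}\ \sup_{I\subset U_\delta}\operatorname{dist}(I,Z\cup\{t\})\,\omega(I).
\]
Here $I$ runs over the closed real intervals, and $0\cdot\infty=0$.

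\begin{theorem}\label{t:two}
Let $r=2$ and let $p$ be a free side of an arbitrary compact time scale. Put $\theta=\gamma_p/(1+\gamma_p)$, with $\theta=1$ if $\gamma_p=\infty$. Then
\begin{equation}\label{e:two}
\Lambda_p(A)=\lmin\begin{pmatrix}\theta A_{11}+(1-\theta)A_{22}&\sqrt\theta\,A_{12}\\ \sqrt\theta\,A_{21}&A_{22}\end{pmatrix},
\end{equation}
and $\frac12B_p\le\gamma_p\le4B_p$. In particular, for $\gamma_p>0$ the Legendre condition of Theorem~\ref{t:main} is \eqref{e:intro} with $\gamma=\gamma_p$.
\end{theorem}

\begin{proof}
\emph{Step 1: the space $\Y$.} Write $v=y^\Delta$. We claim that $y\in\Y$ if and only if $v$ is Lipschitz and $\mu|v|\le C\nu$ on $(a,\beta]$.

For an isolated point $s$ we have $\mu(s)v(s)=y^\sigma(s)-y^\sigma(\rho(s))$. For a left-dense point $s>a$ we have $\mu(s)v(s)=0$ by Lemma~\ref{l:basic}(c). So the inequality is necessary. Conversely, the inequality and the boundedness of $v$ show that $g=y^\sigma-y=\mu v$ satisfies $|g(s)|\le C\operatorname{dist}(s,\T\setminus\{s\})$. Hence $g$ and $y^\sigma$ are Lipschitz.

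It follows that $v$ vanishes on $Z$, and that every Lipschitz $v$ with compact support disjoint from $Z$ is allowed. Moreover, by Lemma~\ref{l:basic}(b),
\begin{equation}\label{e:q}
D_1y=q\,v^\sigma\quad\text{almost everywhere},
\end{equation}
where $q=\mu^\sigma/\mu$ at right-scattered points and $q=1$ at right-dense points.

\emph{Step 2: removal of one boundary condition.} Let $\W_\delta$ consist of the $y\in\Y$ with $y(a)=0$ and $y^\Delta=0$ outside $U_\delta$. It contains $\V(U_\delta)$. Write $Ey=(D_1y,D_2y)$. There is $\delta'$, tending to $0$ with $\delta$, such that for all $y\in\W_\delta$ the function $Ey$ vanishes outside $U_{\delta'}$, and $y\in\V(U_{\delta'})$ if $y(\beta)=0$.

We claim that $\Lambda_p$ and $\gamma_p$ may be computed with $\W_\delta$, $E$, $\widehat A$ in place of $\V(U_\delta)$, $D$, $A$. Take $y_k\in\W_{\delta_k}$ with $\delta_k\to0$ and $\|Ey_k\|=1$, such that the matrices $\int Ey_k(Ey_k)^T\Delta t$ converge. Since $Ey_k\rightharpoonup0$, the terms of a sparse subsequence are almost orthogonal, component by component. Any $n+1$ consecutive terms have a linear combination, with a unit vector of coefficients, that vanishes at $\beta$. These combinations are variations, and their matrices have the same limit. Since $D_0$ is negligible on $\V(U_\delta)$, the claim follows.

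\emph{Step 3: a change of variable.} Let $M$ be an $n\times n$ matrix and $y\in\W_\delta$. Define $\tilde y$ by $\tilde y(a)=0$ and
\[
\tilde y^\Delta(s)=\bigl(I+(\sigma(s)-t)M\bigr)v(s).
\]
The function $(\sigma(s)-t)v(s)=(s-t)v(s)+y^\sigma(s)-y(s)$ is Lipschitz, so $\tilde y\in\W_\delta$ by Step~1. The derivative of this function is $(\sigma-t)D_2y+D_1y$. Together with \eqref{e:q} this gives
\[
D_1\tilde y=\bigl(I+(\sigma^2-t)M\bigr)D_1y,\qquad
D_2\tilde y=\bigl(I+(\sigma-t)M\bigr)D_2y+MD_1y .
\]
Thus $\|E\tilde y-S\,Ey\|=o(1)\|Ey\|$ as $\delta\to0$, where $S=\left(\begin{smallmatrix}I&0\\M&I\end{smallmatrix}\right)$. Consequently the inequality $\Lambda_p(A)\ge0$ is preserved when $\widehat A$ is replaced by $S^T\widehat AS$. Using $-M$, we see that the two inequalities are equivalent.

\emph{Step 4: proof of \eqref{e:two}.} The case $\gamma_p=0$ is in Lemma~\ref{l:bounds}, so let $\gamma_p>0$. Assume first that $A_{22}>0$, and take $M=-A_{22}^{-1}A_{21}$. Then
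\[
S^T\widehat AS=\operatorname{diag}(R,A_{22}),\qquad R=A_{11}-A_{12}A_{22}^{-1}A_{21}.
\]
A linear change of coordinates in $\R^n$ makes $A_{22}=I$ and $R$ diagonal. The form then splits into scalar forms $R_{ll}\|D_1y_l\|^2+\|D_2y_l\|^2$. By the definition of $\gamma_p$, we get $\Lambda_p(A)\ge0$ if and only if $R_{ll}+1/\gamma_p\ge0$ for all $l$. In the original coordinates this reads $R+A_{22}/\gamma_p\ge0$, which is equivalent to
\[
\begin{pmatrix}A_{11}+A_{22}/\gamma_p&A_{12}\\A_{21}&A_{22}\end{pmatrix}\ge0 .
\]
For a general $A$, apply this to $A-\lambda I$ with $\lambda<\lmin(A_{22})$, and multiply the first block row and column by $\sqrt\theta$. We find that $\Lambda_p(A)\ge\lambda$ if and only if the right side of \eqref{e:two} is at least $\lambda$. Both sides of \eqref{e:two} are at most $\lmin(A_{22})$, so they are equal.

\emph{Step 5: the bounds for $\gamma_p$.} Let $n=1$ and $y\in\W_\delta$. Extend $v$ affinely across the gaps and by zero outside $[a,\beta]$. By \eqref{e:q},
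\[
\|D_2y\|^2=\int_\R|v'|^2,\qquad
\|D_1y\|^2=\int_{U_\delta}|v|^2d\omega+O(\delta)\|D_2y\|^2 ,
\]
where the last term accounts for the right-dense points. Muckenhoupt's theorem \cite{Mu} states that, for a Borel measure $\omega$ on $(0,\infty)$ and an absolutely continuous $f$ with $f(0)=0$,
\[
\int|f|^2d\omega\le4\sup_{x>0}x\,\omega([x,\infty))\int_0^\infty|f'|^2 .
\]
The function $v$ vanishes on $Z\cup\{t\}$. Apply the theorem, with $\omega$ restricted to $U_\delta$, to each half of each bounded component of $\R\setminus(Z\cup\{t\})$ and to the two unbounded components. Summation gives $\gamma_p\le4B_p$.

Conversely, let $I\subset U_\delta$ and $0<d<\operatorname{dist}(I,Z\cup\{t\})$. By Step~1, the function $v(s)=\max\{0,1-\operatorname{dist}(s,I)/d\}$ is the derivative of some $y\in\W_{2\delta}$. It satisfies $\|D_1y\|^2\ge\omega(I)$ and $\|D_2y\|^2\le2/d$. Hence $\gamma_p\ge B_p/2$.
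\end{proof}

\begin{example}\label{x:const}
Let $r=2$, $c>0$ and $s_k=2^{-k}+c\,8^{-k}$. For a large $k_0$ put
\[
\T=\{0\}\cup\{2^{-k},s_k:k\ge k_0\}.
\]
Here $Z=\{0\}$ and $\omega(\{s_k\})\sim2^k/c$. The masses $\omega(\{2^{-k}\})$ are summable, so they do not affect $\gamma_{0+}$. Put $w_k=2^{k/2}v(s_k)$. For given values $w_k$, the least value of $\|D_2y\|^2$ is obtained by affine interpolation. On $\W_\delta$ it equals $(1+o(1))\sum|\sqrt2\,w_k-w_{k+1}|^2$, while $\sum|v(s_k)|^2\omega(\{s_k\})=(1+o(1))c^{-1}\sum|w_k|^2$.

The infimum of $\sum|\sqrt2\,w_k-w_{k+1}|^2/\sum|w_k|^2$ is $(\sqrt2-1)^2$, and it is approached by long constant blocks. Therefore
\[
\gamma_{0+}=(3+2\sqrt2)/c .
\]
For $L=u_2^2-\lambda u_1^2$ the Legendre condition is thus $\lambda\le(3-2\sqrt2)c$, although $L_{u_2u_2}=2$ for all $\lambda$. Together with Example~\ref{x:joint} and the case of an interval, this shows that $\gamma_p$ takes every value in $[0,\infty]$.
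\end{example}

We turn to the size of $\gamma_p$ for arbitrary $r$, and take $n=1$. Let $\mathcal U$ be the closure of $D_r\V(U_\delta)$ in $L^2$. For a right-scattered $\tau\in U_\delta$ and $1\le i<r$, consider the functional $D_r\eta\mapsto D_i\eta(\tau)$. If one of these functionals is unbounded, put $\Gamma(\delta)=\infty$. Otherwise let $g_{\tau,i}\in\mathcal U$ represent them, and put
\[
G(\tau,\tau')=\bigl(\langle g_{\tau,i},g_{\tau',j}\rangle\bigr)_{i,j},\qquad
\Gamma(\delta)^2=\sup_x\sum_{\tau\le x\le\tau'}\mu(\tau)\mu(\tau')|G(\tau,\tau')|^2 .
\]
Thus $G$ is the Green function of the form $\|D_r\eta\|^2$ on $\V(U_\delta)$, with $D'$ applied in both variables. Let $\Gamma_p=\limsup_{\delta\to0}\Gamma(\delta)$.

There is an explicit alternative when all the points of $\T$ in some $U_\delta$ are isolated. For smaller $\delta$ these points form a monotone sequence tending to $t$. Put
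\[
k(\tau,s)=D'\bigl[h_{r-1}(\cdot,\sigma(s))\bigr](\tau),\qquad
M_p=\lim_{\delta\to0}\ \sup_{x\in U_\delta\cap\T}\ \sum\mu(s)\mu(\tau)|k(\tau,s)|^2 .
\]
The sum is over $s,\tau\in U_\delta\cap\T$ with $s\le x\le\tau$ if $p=t+$, and with $\tau\le x<s$ if $p=t-$.

\begin{theorem}\label{t:crit}
For every $r\ge2$ there is a constant $C_r$ with the following properties.
\begin{enumerate}
\item[(i)] At every side of every compact time scale, $\Gamma_p/r\le\gamma_p\le C_r\Gamma_p$.
\item[(ii)] If all the points of $\T$ in some $U_\delta$ are isolated, then $M_p/r\le\gamma_p\le C_rM_p$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Lemma~\ref{l:basic}(a),(b), the right-dense points contribute $O(m(U_\delta))$ to $\gamma(U_\delta)$. We may therefore replace $\gamma(U_\delta)$ by
\[
\gamma^*=\sup_\eta\frac{\sum_\tau\mu(\tau)|D'\eta(\tau)|^2}{\|D_r\eta\|^2}.
\]
If one of the functionals is unbounded, then $\gamma^*=\infty$. Otherwise $\gamma^*$ is the supremum, over finite sets $F$ of right-scattered points of $U_\delta$, of the operator norms of the Gram matrices
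\[
G_F=\bigl(\sqrt{\mu(\tau)\mu(\tau')}\,G(\tau,\tau')\bigr)_{\tau,\tau'\in F}.
\]

Fix $x\in F$. Let $\mathcal U_-$ and $\mathcal U_+$ be the closures of the sets of those $D_r\eta$, $\eta\in\V(U_\delta)$, for which $D\eta$ vanishes on $[x,\beta)$ and on $[a,x)$, respectively. These subspaces are orthogonal. By Lemma~\ref{l:cut}, the orthogonal complement $\mathcal U_0$ of their sum in $\mathcal U$ has dimension at most $r(r+1)/2$. For $\tau<x\le\tau'$ we have $g_{\tau,i}\perp\mathcal U_+$ and $g_{\tau',j}\perp\mathcal U_-$. So the inner product of these two vectors equals that of their projections on $\mathcal U_0$. Allowing also $\tau=x$, we see that every corner of $G_F$ has rank at most $r(r+1)/2+r-1\le r^2$.

The Euclidean norm of a corner is thus at most $r$ times the operator norm of $G_F$, and $\Gamma(\delta)\le r\gamma^*$. If $K$ is the block lower triangular part of $G_F$, including the diagonal, then $0\le G_F\le K+K^T$. Lemma~\ref{l:tri} gives $\gamma^*\le C_r\Gamma(\delta)$.

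(ii) The vector $D'y(\tau)$ depends only on the values of $y$ at $\sigma(\tau),\dots,\sigma^r(\tau)$. It is therefore a linear function of $y^{\Delta^j}(\sigma(\tau))$, $j<r$. If these derivatives vanish at $t$, then \eqref{e:taylor} yields
\begin{equation}\label{e:volt}
D'y(\tau)=\int_t^{\sigma(\tau)}k(\tau,s)\,D_ry(s)\,\Delta s .
\end{equation}
Since $h_{r-1}(x,\sigma(s))=\sum_{j<r}h_j(x,t)h_{r-1-j}(t,\sigma(s))$, the kernel $k$ has rank at most $r$. It is also bounded in $s$ for each fixed $\tau$. Enumerate the points in the direction away from $t$. Then \eqref{e:volt} is a lower triangular operator, and the sums that define $M_p$ are the squared Euclidean norms of its corners. Lemma~\ref{l:tri}, applied to finite sections, gives $\gamma_p\le C_rM_p$.

For the lower bound let $0\le M<M_p$. Every $U_\delta$ contains a finite part of a corner whose squared Euclidean norm exceeds $M$, and whose squared operator norm therefore exceeds $M/r$. This gives a finitely supported $u$ with $\|u\|=1$ and a finite set $F$ such that the image of $u$ under \eqref{e:volt} has squared norm greater than $M/r$ on $F$.

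Choose $r+1$ such pairs $(u_l,F_l)$, each much closer to $t$ than the preceding one. Choose $c_l$ with $\sum c_l^2=1$ so that $u=\sum c_lu_l$ is orthogonal to the $r$ functions $h_j(t,\sigma(\cdot))$, $j<r$. The function $y$ defined by \eqref{e:taylor} with $y^{\Delta^r}=u$ then has finite support. It is a variation supported near $p$, and $\|D_ry\|=1$.

On $F_l$ the terms with $l'<l$ do not contribute to \eqref{e:volt}. The terms with $l'>l$ contribute as little as we please, because $k(\tau,\cdot)$ is bounded and $\int|u_{l'}|\Delta s\to0$ as the support of $u_{l'}$ approaches $t$. Thus $\|D'y\|^2\ge M/r-\varepsilon$ with $\varepsilon$ arbitrarily small, and $\gamma_p\ge M/r$.
\end{proof}

\begin{example}\label{x:osc}
Let $r\ge3$ and $\alpha>0$. Let $\T=\{0\}\cup\{t_k:k\ge1\}$, where $t_k\downarrow0$ and
\[
t_k-t_{k+1}=(2+(-1)^k)k^{-\alpha-1}.
\]
Near $0$ the ratio $\sigma^\Delta=\mu^\sigma/\mu$ is alternately close to $3$ and to $1/3$. We show that $\gamma_{0+}$ is zero if $\alpha>r-2$, finite and positive if $\alpha=r-2$, and infinite if $\alpha<r-2$.

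We have $\mu(\tau)\asymp\tau^{1+1/\alpha}$. For $1\le i<r$ and small $\tau$, Taylor's formula gives
\[
D_iy(\tau)=\sum_{j=1}^ic_{ij}(\tau)\,y^{\Delta^j}(\sigma^{r-i}(\tau)),\qquad c_{ij}=O(\mu^{j-i}),\qquad c_{r-1,1}=\sigma^{\Delta^{r-1}}.
\]
If $f$ alternates in sign, then so does $f^\Delta$, and $|f^\Delta|\ge|f|/\mu$. Starting from $f=\sigma^\Delta-1$, we get $|c_{r-1,1}|\ge\mu^{2-r}/2$.

Next, $h_l(\sigma^{r-i}(\tau),\sigma(s))$ is $O(\tau^l)$ for $s\le\tau$. It is comparable to $\tau^l$ for $s\le\tau/2$, since $\mu(\tau)=o(\tau)$. Put $\kappa=(r-2)/\alpha$. It follows that $|k(\tau,s)|\le C(\tau/\mu(\tau))^{r-2}\asymp\tau^{-\kappa}$ for $s\le\tau$. For $s\le\tau/2$ the term with $i=r-1$, $j=1$ dominates, and $|k(\tau,s)|\asymp\tau^{-\kappa}$.

For $x$ small compared with $\delta$, the sum in the definition of $M_{0+}$ is therefore at least $C^{-1}x^{2-2\kappa}$. For all $x\in U_\delta$ it is at most $Cx\int_x^{2\delta}\tau^{-2\kappa}d\tau$, which is $O(\delta^{2-2\kappa})$ when $\kappa\le1$. The assertion follows from Theorem~\ref{t:crit}(ii).
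\end{example}

We can now say exactly when the classical theory survives. The \emph{classical strengthened Legendre condition} is the inequality $A_{rr}(t)\ge cI$ almost everywhere, for some $c>0$.

\begin{theorem}\label{t:class}
For a compact time scale and $r\ge2$, the following are equivalent. In (b) and (c), $L$ and $y_*$ range over all data that satisfy the standing assumptions.
\begin{enumerate}
\item[(a)] $\gamma_p=0$ at every side $p$.
\item[(b)] Every stationary $y_*$ that satisfies the classical strengthened Legendre condition and has no conjugate point is a weak local minimizer.
\item[(c)] For every stationary $y_*$ that satisfies the classical strengthened Legendre condition, $Q$ has finite Morse index.
\end{enumerate}
\end{theorem}

\begin{proof}
Under (a), Lemma~\ref{l:bounds} turns the classical condition into $\Lambda_p(A(p))>0$ for all $p$. Then (b) follows from Theorem~\ref{t:main}, and (c) from \eqref{e:codim}.

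Suppose now that $\gamma=\gamma_p>0$ for some $p$. We take $y_*=0$ and write $u'=(u_1,\dots,u_{r-1})$. Let $L=|u_r|^2-\lambda|u'|^2$ with $\lambda\gamma>1$. There are normalized variations concentrating at $p$ on which $Q\le-c<0$. They converge weakly to zero, so sparse subsequences span negative definite subspaces of every finite dimension. Hence (c) fails.

To disprove (b), we first construct a form that is positive definite but not coercive. Let $\delta_k\downarrow0$, $I_k=U_{\delta_k}$ and $\gamma_k=\gamma(I_k)$, so that $\gamma_k\downarrow\gamma$. Put $c(t)=1/\gamma_k$ on $I_k\setminus I_{k+1}$ and $c(t)=0$ outside $I_1$, with $1/\infty=0$. Define on $\HH$
\[
Q_0(f)=\int_a^\beta\bigl(|f_r|^2-c(t)|f'|^2\bigr)\Delta t,\qquad f'=(f_1,\dots,f_{r-1}).
\]
Partition $[a,\beta]$ at the endpoints of $I_1,\dots,I_k$. On the variations belonging to any open piece other than $I_k$ we have $Q_0\ge0$. On $D\V(I_k)$ we have $Q_0\ge-(1/\gamma-1/\gamma_k)\|\cdot\|^2$. By Lemma~\ref{l:cut}, the last inequality holds on a subspace of finite codimension in $\HH$. Since $k$ is arbitrary, the negative part $N\ge0$ of the operator associated with $Q_0$ is compact.

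Extend $N$ by zero to $L^2$. By compactness, the operator norm of $N^{1/2}1_{I_k}$ tends to $0$. Put $J_0=[a,\beta)$. Choose a subsequence $J_1\supset J_2\supset\cdots$ of the $I_k$ and $K>0$ so that $N^{1/2}1_{J_j}$ has norm at most $K2^{-j}$ for all $j\ge0$. By the Cauchy--Schwarz inequality,
\[
-Q_0(f)\le\|N^{1/2}f\|^2\le2K^2\sum_{j\ge0}2^{-j}\|1_{J_j\setminus J_{j+1}}f\|^2 .
\]
Let $w=3K^22^{-j}$ on $J_j\setminus J_{j+1}$. Then $Q(f)=Q_0(f)+\int_a^\beta w|f|^2\Delta t$ is positive definite on $\HH$.

At $p$ we have $c\to1/\gamma$ and $w\to0$. By the definition of $\gamma$, there are variations $\eta_k$ with $\|D\eta_k\|=1$ and $0<\varepsilon_k:=Q(D\eta_k)\to0$. Passing to a subsequence, we may assume that $\sum\varepsilon_k<\infty$. Choose $\lambda_k>0$ with $\lambda_k\|D\eta_k\|_\infty\to0$.

Let $\zeta$ be a smooth function of $u$ with $0\le\zeta\le1$, equal to $0$ near the origin and to $1$ for $|u|\ge1$. By dominated convergence we can choose $d_k>0$ so small that
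\[
\int_a^\beta|D\eta_k|^2\,\zeta(\lambda_kD\eta_k/d_k)\,\Delta t>\tfrac12 .
\]
The second derivatives of $|u|^2\zeta(u/d)$ are bounded independently of $d$. Hence $\psi(u)=\sum_k\varepsilon_k|u|^2\zeta(u/d_k)$ is of class $C^2$, and it vanishes at $0$ together with its first and second derivatives. Put
\[
L(t,u)=\tfrac12\bigl(|u_r|^2-c(t)|u'|^2+w(t)|u|^2\bigr)-\psi(u).
\]
The standing assumptions hold. The function $y_*=0$ is stationary, $A_{rr}\ge I$, and the second variation is $Q$, so there is no conjugate point. Nevertheless,
\[
\mathcal L[\lambda_k\eta_k]<\tfrac12\lambda_k^2\varepsilon_k-\tfrac12\lambda_k^2\varepsilon_k=\mathcal L[0].
\]
Thus (b) fails.
\end{proof}

Finally we return to the setting of \cite{FT}.

\begin{corollary}\label{c:H}
Assume (H) and the standing assumptions. Then every side is free and $\Lambda_p(A)=\lmin(A_{rr})$. The conclusions of Theorem~\ref{t:main}(i) hold even if $y_*$ is minimal only with respect to variations of class $C^{2r}$. If each $L_{u_i}(\cdot,Dy_*(\cdot))$ has continuous delta derivatives up to order $i$, then stationarity is equivalent to \eqref{e:EL}.
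\end{corollary}

\begin{proof}
Under (H), $\T$ is an interval, a finite set, or a monotone sequence converging geometrically together with its limit. So every side is free. The identity $f^{\sigma\Delta}=a_1f^{\Delta\sigma}$ of \cite{FT} gives $D_iy=a_1^{i(r-i)}y^{\Delta^i\sigma^{r-i}}$ almost everywhere. Lemma~\ref{l:basic}(a) then shows that $\gamma_p=0$ and that $\|D\eta\|\le C\|D_r\eta\|$ on $\V$.

If $\T$ is an interval, let the \emph{test variations} be the smooth functions with compact support in $(a,b)$. Otherwise let them be the linear combinations, with vector coefficients, of the functions $1_{\{\sigma^r(t)\}}$, where $t\le\rho^{2r}(b)$ is right-scattered. They belong to $C^{2r}$.

By \eqref{e:taylor}, the boundary conditions on $\eta$ amount to finitely many moment conditions on $D_r\eta$. A dense subspace of $L^2$ meets a closed subspace of finite codimension in a dense subset of the latter. Applying this to the smooth compactly supported functions, or to the finitely supported ones, we find that the test variations are dense in $\V$ for the norm $\|D\eta\|$. Minimality along them therefore implies stationarity and $Q\ge0$, which is all that the proof of Theorem~\ref{t:main}(i) uses.

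By the same density, stationarity need only be checked on test variations. On an interval it is equivalent to \eqref{e:EL} by the classical argument. In the other cases $D_i1_{\{\sigma^r(t)\}}=(1_{\{\sigma^i(t)\}})^{\Delta^i}$. Summing by parts $i$ times and commuting $\sigma$ with $\Delta$, as in \cite{FT}, we obtain
\[
\int_a^\beta f\,(1_{\{\sigma^i(t)\}})^{\Delta^i}\Delta s=(-1)^ia_1^{-i(i-1)/2}\mu(t)f^{\Delta^i}(t).
\]
So stationarity is equivalent to \eqref{e:EL} at the right-scattered points. The equation extends to the limit point by continuity.
\end{proof}

\begin{remark}
The function $\Lambda_p$ is given in closed form above when $r=2$, when $\gamma_p=0$, and in Example~\ref{x:joint}. In the remaining cases, where $r\ge3$ and $\gamma_p>0$, Theorem~\ref{t:main} still applies and $\Lambda_p$ satisfies \eqref{e:bounds}, but we do not have a formula like \eqref{e:two}.
\end{remark}

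\end{document}
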